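# How many solutions can be robust in nonsmooth multi-objective programming?

Claude

*Autonomous unpublished manuscript*

**Keywords:** Multiple objective programming; Robust solution; Robustness radius; Nonsmooth optimization; Hausdorff dimension

## Abstract

Zamani, Soleimani-damaneh, and Kabgani (2013) studied efficient solutions that survive every linear perturbation of the objectives of Frobenius norm less than some radius $\rho$. We bound the dimension of the set of these solutions.

For $p$ objectives, each 1-Lipschitz, and $\rho\le\sqrt p$, the dimension is at most $p+2-\rho\sqrt p/4$ on any feasible set. This is optimal up to a logarithmic factor in the loss. For $1/\sqrt p\le\rho\le c\sqrt p$ and sufficiently many variables, we construct unconstrained problems where the dimension is at least $p-C\rho\sqrt p\,\ln(\sqrt p/\rho)$, with absolute constants $c,C>0$. For convex problems it is at most $p/(2\rho^2)$.

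If instead the whole objective map is $L$-Lipschitz and $\rho\le L$, the dimension is at most $p(1-0.914\rho^2/L^2)$, and no constant above 1 can replace $0.914$. Finally, for 1-Lipschitz objectives and perturbations measured by the sum of their row norms, the least loss of dimension has exact order $\rho\ln(p/\rho)$ when $6\le\rho\le cp$.

## 1. Introduction

The objectives of an optimization model are seldom known exactly, so one prefers solutions that stay efficient when the objectives change slightly. In multi-objective programming one also wants many solutions to choose from. These aims compete, since more protection leaves fewer solutions.

Georgiev, Luc, and Pardalos (2013) studied this kind of robustness for linear problems, and Goberna, Jeyakumar, Li, and Vicente-Pérez (2015) allowed uncertain constraints too. Zamani, Soleimani-damaneh, and Kabgani (2013) treated locally Lipschitz objectives. They related robustness to proper efficiency and computed a robustness radius under convexity. Their Remark 3.1 shows that a smooth unconstrained problem with $n$ variables needs $p\ge n+1$ objectives to have a robust solution. Rahimi and Soleimani-damaneh (2018, 2020, 2025) gave characterizations for general ordering cones and in Banach spaces, and connected robustness with isolated efficiency.

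These works examine one solution at a time. For the set $R_\rho$ of all solutions with radius $\rho$ in a Lipschitz problem, the best dimension bound known to us is $p-1$. It follows from the bound for antichains (see Engel, Mitsis, & Pelekis, 2017) and does not depend on $\rho$. Linearization cannot improve it directly, because $R_\rho$ may be a fractal on which the objectives are nowhere differentiable.

We show how the dimension depends on the radius. Suppose that each objective is 1-Lipschitz and write $\rho=\tau\sqrt p$. For $\tau$ between $1/p$ and a small absolute constant, the largest possible dimension lies between

$$p\,\bigl(1-C\tau\ln(1/\tau)\bigr)\qquad\text{and}\qquad p\,(1-\tau/12).$$

For convex problems it is at most $1/(2\tau^2)$, whatever the number of objectives. Thus, for small fixed $\tau$, convex problems have robust sets of bounded dimension, while Lipschitz problems can have robust sets of dimension close to $p$.

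The outcome changes if the Euclidean Lipschitz constant $L$ of the whole objective map is fixed. Every problem then loses at least $0.914\,p\rho^2/L^2$ dimensions. Linear problems can lose as few as $p\rho^2/L^2$ whenever $L^2/\rho^2$ is an integer dividing $p$.

Section 2 contains the preliminaries. The upper bounds are proved in Section 3, and the large robust sets are constructed in Section 4. Section 5 treats convex problems. Section 6 considers a second matrix norm, for which our bounds match up to a constant factor.

## 2. Preliminaries

Vector inequalities are componentwise. We write $e$ for the vector of ones, $e_i$ for the unit vectors, $y^+$ for the positive part of $y$, and $y^-=(-y)^+$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the Frobenius norm of a matrix, and $\|\cdot\|_q$ is the $\ell_q$ norm. Consider the problem

$$\min f(x)\quad\text{s.t. }x\in\Omega, \tag{1}$$

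where $\Omega\subseteq\mathbb R^n$ is nonempty, $f:\Omega\to\mathbb R^p$ and $p\ge2$.

**Definition 2.1** (Zamani et al., 2013). A point $\bar x\in\Omega$ is a *robust solution with radius* $\rho>0$ if it is efficient for $\min_{x\in\Omega} f(x)+Cx$ whenever $\|C\|<\rho$. The set of these points is denoted by $R_\rho$.

The inequality in the next lemma is a global form of isolated efficiency, or strict efficiency of order one (Jiménez, 2002). Its link with robustness is known (Rahimi & Soleimani-damaneh, 2018, 2025). We include the proof to fix the constant.

**Lemma 2.1.** *A point $\bar x\in\Omega$ belongs to $R_\rho$ if and only if*

$$\|(f(x)-f(\bar x))^+\|\ge\rho\|x-\bar x\|\qquad\forall x\in\Omega. \tag{2}$$

**Proof.** Let $d=x-\bar x\ne0$ and $y=f(x)-f(\bar x)$. If $y+Cd\le0$ and $\|C\|<\rho$, then $\|y^+\|\le\|Cd\|<\rho\|d\|$. Conversely, if $\|y^+\|<\rho\|d\|$, choose $v>y^+$ with $\|v\|<\rho\|d\|$. The matrix $C=-vd^T/\|d\|^2$ satisfies $\|C\|<\rho$ and $y+Cd<0$. $\square$

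The *upper box dimension* of a bounded set is $\limsup_{\sigma\downarrow0}\ln N(\sigma)/\ln(1/\sigma)$, where $N(\sigma)$ is the largest size of a $\sigma$-separated subset. It is at least the Hausdorff dimension $\dim_H$, and both dimensions are bi-Lipschitz invariants. If a compact set is the disjoint union of $N$ similar copies of itself with ratio $r$, then its Hausdorff dimension is $\ln N/\ln(1/r)$. See Falconer (2003) for these facts.

If $f$ is Lipschitz, then (2) shows that $f$ is bi-Lipschitz on $R_\rho$ and that $f(R_\rho)$ is an antichain. Antichains in $\mathbb R^p$ have Hausdorff dimension at most $p-1$ (Engel et al., 2017, Theorem 1.4). Hence

$$\dim_HR_\rho\le p-1. \tag{3}$$

We will estimate dimensions through the following quantity.

**Definition 2.2.** Let $T\subset\mathbb R^p$ be finite and nonempty, let $q\in\{1,2\}$, and put $g(x)=\min_{a\in T}\|x-a\|_q$. We denote by $\kappa_q(T)$ the mean of $g^q$ under the probability density proportional to $\exp(-g^q/q)$.

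**Lemma 2.2.** *Let $T_0\subset\mathbb R^p$ be bounded. If $\kappa_q(T)\ge k$ for every nonempty finite subset $T$ of every dilate of $T_0$, then $T_0$ has upper box dimension at most $p-k$.*

**Proof.** Let $0<\sigma<1$, and let $T\subseteq T_0$ consist of $N$ points that are $2\sigma$-separated in $\|\cdot\|_q$. Put $V(s)=\int\exp(-g^q/(qs^q))\,dx$. Then $sV'(s)/V(s)=\kappa_q(T/s)\ge k$, so $V(\sigma)\le\sigma^kV(1)$.

The number $V(1)$ is bounded in terms of $T_0$. The balls of radius $\sigma$ around the points of $T$ give $V(\sigma)\ge cN\sigma^p$, where $c>0$ depends only on $p$ and $q$. Thus $N=O(\sigma^{k-p})$. $\square$

## 3. Upper bounds on the dimension

We first show that if $\kappa_2(T)$ is small, then neighbourhoods of $T$ contain long segments parallel to the axes. Cyclic shifts of these segments then produce two points of $T$ whose difference has a large positive part and a small negative part. Inequality (2) limits such differences.

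Let $\mathrm{Ai}$ be the Airy function, so that $\mathrm{Ai}''(s)=s\,\mathrm{Ai}(s)$. Let $-\mu$ be the largest zero of $\mathrm{Ai}'$. Then $\mu=1.01879\ldots$, we have $\mathrm{Ai}>0\ge\mathrm{Ai}'$ on $[-\mu,\infty)$, and $-\mathrm{Ai}'(s)/\mathrm{Ai}(s)\sim\sqrt s$ as $s\to\infty$ (Olver, Lozier, Boisvert, & Clark, 2010, Chapter 9). Set

$$\gamma=\tfrac89\,\mu^{3/2}=0.9140\ldots$$

For symmetric unimodal functions, the next lemma reduces to the classical fact that $\mu$ is the least eigenvalue of $-d^2/ds^2+|s|$. We need it for functions with several peaks.

**Lemma 3.1.** *Let $h(s)=\max_jc_j\exp(-\lambda(s-s_j)^2)$ be a finite maximum with $c_j,\lambda>0$. Put $Q(h)=\int_0^\infty\sum_I|I|^2\,du$, where $I$ runs over the components of $\{h>u\}$. Then, for every $\tau>0$,*

$$\frac{Q(h)}{\tau}+\tau^2\int\frac{h'^2}{h}\ \ge\ 4\mu\int h.$$

**Proof.** Replacing $h(s)$ by $h(\tau s)$, we may take $\tau=1$. For $\ell\ge0$ define

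$$w(\ell)=-2\,\frac{\mathrm{Ai}'(\ell/2-\mu)}{\mathrm{Ai}(\ell/2-\mu)},\qquad H(\ell)=\int_0^\ell w^2.$$

Then $w\ge0$, $w(0)=0$ and $w'=w^2/4-\ell/2+\mu$. Integration gives

$$H(\ell)=4w(\ell)+\ell^2-4\mu\ell. \tag{4}$$

Also $w''=(ww'-1)/2$. If $w'\le0$ at some point, then $w''\le-1/2$ from that point on, which contradicts $w\ge0$. So $w$ is increasing, and $H$ is increasing and convex with $H(0)=0$. In particular $H$ is superadditive, and therefore $P(u)=\sum_IH(|I|)$ is nonincreasing in $u$.

Outside a finite set, $h$ is smooth and $h'\ne0$. Let $u_1<\dots<u_N=\max h$ be the values of $h$ on that set, and put $u_0=0$. For $u\in(u_j,u_{j+1})$, the set $\{h>u\}$ consists of a fixed number of intervals $(\alpha(u),\beta(u))$ with smooth endpoints. The length $\ell=\beta-\alpha$ of each satisfies

$$-\ell'=\frac1{|h'(\alpha)|}+\frac1{|h'(\beta)|},\qquad\text{so}\qquad |h'(\alpha)|+|h'(\beta)|\ge\frac4{|\ell'|}.$$

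The arithmetic–geometric mean inequality gives $4/(u|\ell'|)\ge4w(\ell)-uw(\ell)^2|\ell'|$. With (4), we obtain

$$\frac{|h'(\alpha)|+|h'(\beta)|}{u}+\ell^2-4\mu\ell\ \ge\ H(\ell)+uH'(\ell)\ell'=(uH(\ell))'.$$

Sum over the components and integrate in $u$. The substitution $u=h(s)$ turns the first term into $\int h'^2/h$. Hence

$$\int\frac{h'^2}{h}+Q(h)-4\mu\int h\ \ge\ u_NP(u_N-)+\sum_{j=1}^{N-1}u_j\bigl(P(u_j-)-P(u_j+)\bigr)-\lim_{u\downarrow0}uP(u).$$

The limit is zero, since $\{h>u\}$ has length $O(\sqrt{\ln(1/u)})$ and $H$ grows polynomially. The other terms on the right are nonnegative. $\square$

Now fix a nonempty finite set $T\subset\mathbb R^p$. Let $g$ be the Euclidean distance to $T$, let $\kappa=\kappa_2(T)$, and let $\nu=\exp(-g^2/2)$. As in slice sampling (Neal, 2003), we use the uniform probability on

$$\mathcal E=\{(x,u):0<u<\nu(x)\}.$$

Let $\ell_i(x,u)$ be the length of the maximal open segment in $\mathcal E$ through $(x,u)$ in the direction $(e_i,0)$. Put $\Lambda=\sum_{i=1}^p\mathbb E\,\ell_i$.

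**Lemma 3.2.** *We have $\kappa\Lambda^2\ge12\gamma^2p^3\ge9p^3$.*

**Proof.** Apply Lemma 3.1 to $\nu$ on each line parallel to $e_i$. Integrate over these lines, sum over $i$, and divide by $\int\nu$. Since $\|\nabla\nu\|^2/\nu\le g^2\nu$ almost everywhere, we get $\Lambda/\tau+\tau^2\kappa\ge4\mu p$. The choice $\tau^2=4\mu p/(3\kappa)$ gives $\kappa\Lambda^2\ge256\mu^3p^3/27=12\gamma^2p^3$. $\square$

**Lemma 3.3.** *For every $\delta>0$ there is a stationary sequence $(X_j,U)$, $j\ge0$, of uniform random points of $\mathcal E$, with the same last coordinate $U$, such that $Z_j=X_j-X_0+j\delta e$ satisfies*

$$Z_j\ge0,\qquad \mathbb E\|Z_j\|^2\ge j\delta\Lambda,\qquad \mathbb E\bigl(\|Z_1\|_1\mid U\bigr)=p\delta.$$

**Proof.** Define $\Phi_i$ on $\mathcal E$ as follows. If the segment through $(x,u)$ in direction $i$ corresponds to $x_i\in(\alpha,\alpha+\ell_i)$, replace $x_i$ by

$$\alpha+\bigl((x_i-\delta-\alpha)\bmod\ell_i\bigr).$$

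This is a cyclic shift of each segment. By Fubini's theorem, $\Phi_i$ maps almost all of $\mathcal E$ into $\mathcal E$ and preserves its measure. It leaves $u$ unchanged.

The change in $x_i$ is $\zeta_i-\delta$, where $\zeta_i\in\{0,\ell_i,2\ell_i,\dots\}$. This change has mean zero on each segment, so $\zeta_i$ has mean $\delta$ on each segment. Since $\zeta_i^2\ge\ell_i\zeta_i$, it follows that $\mathbb E\zeta_i^2\ge\delta\,\mathbb E\ell_i$.

Take $(X_0,U)$ uniform on $\mathcal E$ and put $(X_j,U)=(\Phi_p\circ\dots\circ\Phi_1)^j(X_0,U)$. The $i$th coordinate of $Z_j$ is a sum of $j$ nonnegative variables. Each has the same joint law with $U$ as $\zeta_i$. All three assertions follow. $\square$

Let $\pi(x)$ be a measurably chosen nearest point of $T$ to $x$. Put $r_j=X_j-\pi(X_j)$ and $W_j=j\delta e+r_j-r_0$. The vectors $r_j$ have the same law, and $\mathbb E\|r_j\|^2=\kappa$. Therefore

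$$Z_j-W_j=\pi(X_j)-\pi(X_0)\in T-T,\qquad \mathbb E\|W_j\|^2=pj^2\delta^2+\mathbb E\|r_j-r_0\|^2. \tag{5}$$

We can now prove the two upper bounds. Neither needs any assumption on $\Omega$ or $n$.

**Theorem 3.4.** *Let each $f_i$ be 1-Lipschitz on $\Omega$, and let $0<\rho\le\sqrt p$. Then every bounded subset of $R_\rho$ has upper box dimension at most*

$$p+2-\tfrac14\rho\sqrt p.$$

*The same bound holds for $\dim_HR_\rho$.*

**Proof.** Let $T$ be a nonempty finite subset of a dilate of $f(R_\rho)$. By (2) and the symmetry of $T-T$,

$$\|y\|_\infty\le\|y^-\|/\rho\qquad\forall y\in T-T.$$

Put $K=\kappa+2$ and apply Lemma 3.3 with $\delta=\sqrt{K/p}$. Write $Z=Z_1$, $W=W_1$ and $y=Z-W$. Since $Z\ge0$, we have $\|y^-\|\le\|W\|$. Thus

$$\|Z\|^2=Z^TW+Z^Ty\le\tfrac12\|Z\|^2+\tfrac12\|W\|^2+\|Z\|_1\|W\|/\rho,$$

and so

$$\mathbb E\|Z\|^2\le\mathbb E\|W\|^2+\frac2\rho\,\mathbb E\bigl(\|Z\|_1\|W\|\bigr). \tag{6}$$

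Lemmas 3.2 and 3.3 give $\mathbb E\|Z\|^2\ge\delta\Lambda\ge3p$. By (5), $\mathbb E\|W\|^2\le K+4\kappa\le5K$.

For the last term, put $\eta=\sqrt{-2\ln U}$. The definition of $\mathcal E$ gives $\|r_0\|,\|r_1\|\le\eta$, so $\|W\|\le\sqrt K+2\eta$. As $U/\nu(X_0)$ is uniform on $(0,1)$, we have $\mathbb E\eta^2=\kappa+2=K$. Conditioning on $U$ yields

$$\mathbb E\bigl(\|Z\|_1\|W\|\bigr)\le p\delta\,(\sqrt K+2\,\mathbb E\eta)\le3K\sqrt p.$$

Now (6) gives $3p\le5K+6K\sqrt p/\rho\le11K\sqrt p/\rho$. Hence $\kappa\ge\rho\sqrt p/4-2$.

Since $f$ is bi-Lipschitz on $R_\rho$, Lemma 2.2 proves the first assertion. The second follows because $R_\rho$ is a countable union of bounded sets. $\square$

**Theorem 3.5.** *Let $f$ be $L$-Lipschitz on $\Omega$ for the Euclidean norms, and let $0<\rho\le L$. Then every bounded subset of $R_\rho$ has upper box dimension at most*

$$p\left(1-\gamma\,\frac{\rho^2}{L^2}\right).$$

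*The same bound holds for $\dim_HR_\rho$.*

**Proof.** Put $\theta=\rho^2/L^2$, and let $T$ be as in the previous proof. For $y\in T-T$, inequality (2) gives $\|y^-\|^2\ge\theta\|y\|^2$, so $\|y^+\|^2\le(1-\theta)\|y\|^2$. Consequently, for every $z\ge0$,

$$\|z-y\|^2\ge\|z\|^2-2\sqrt{1-\theta}\,\|z\|\|y\|+\|y\|^2\ge\theta\|z\|^2.$$

By (5), $\|W_j\|^2\ge\theta\|Z_j\|^2$. Fix an integer $N\ge2$ and take $\delta=\theta\Lambda/(pN)$ in Lemma 3.3. Then

$$\mathbb E\|r_j-r_0\|^2\ge\theta j\delta\Lambda-pj^2\delta^2=p\delta^2j(N-j).$$

Any $N$ vectors satisfy $\sum_{0\le i<j<N}\|r_j-r_i\|^2\le N\sum_{0\le j<N}\|r_j\|^2$. Taking expectations and using stationarity, we get

$$N^2\kappa\ge p\delta^2\sum_{j=1}^{N-1}j(N-j)^2=p\delta^2\,\frac{N^2(N^2-1)}{12}.$$

Letting $N\to\infty$ gives $\kappa\ge\theta^2\Lambda^2/(12p)$. Multiply by $\kappa$ and use Lemma 3.2 to obtain $\kappa\ge\gamma\theta p$. Lemma 2.2 completes the proof as before. $\square$

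The following example shows that $\gamma$ cannot be replaced by a number greater than 1, even for linear problems.

**Example 3.1.** Let $m\ge2$ divide $p$, and split the coordinates of $\mathbb R^p$ into blocks of size $m$. Let $V$ be the subspace on which every block sum vanishes. A block $y$ of a vector in $V$ has at most $m-1$ positive entries, so

$$\|y^-\|^2\le\|y^-\|_1^2=\|y^+\|_1^2\le(m-1)\|y^+\|^2.$$

Summing over the blocks gives $\|v^+\|^2\ge\|v\|^2/m$ for all $v\in V$. Let $f$ be a linear isometry from $\Omega=\mathbb R^{p-p/m}$ onto $V$. With $L=1$ and $\rho=1/\sqrt m$, the set $R_\rho$ equals $\Omega$ and has dimension $p(1-\rho^2/L^2)$.

**Remark 3.1.** Theorem 3.5 is also a lower bound on the number of objectives: if $R_\rho$ has dimension $d$, then $p\ge d/(1-\gamma\rho^2/L^2)$. We do not know whether the theorem holds with 1 in place of $\gamma$.

## 4. Large sets of robust solutions

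This section shows that Theorem 3.4 is nearly optimal. We select objective vectors that form a hierarchy of clusters, each narrow in $\|\cdot\|_\infty$ and far from the others in $\|\cdot\|_1$. We then reproduce the hierarchy in the decision space.

The selection adapts the random partitions of Calinescu, Karloff, and Rabani (2005), with sampling under a product density as in Kindler, O'Donnell, Rao, and Wigderson (2008). Thinning a set at every scale to obtain a large, nearly ultrametric subset is an idea from nonlinear Dvoretzky theory (Mendel & Naor, 2013; Naor & Tao, 2012). Here diameters and separations must be measured in different norms.

**Lemma 4.1.** *Let $X\subset\mathbb R^p$ be finite, $0<t\le1/16$ and $s>0$. There is a random subset $X'\subseteq X$ with a random labelling $l:X'\to\mathbb N$ such that:*

*(i) each point of $X$ belongs to $X'$ with probability at least $t^{2tp}$;*

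*(ii) if $l(a)=l(b)$, then $\|a-b\|_\infty\le2s$;*

*(iii) if $l(a)\ne l(b)$, then $\|a-b\|_1>tps$.*

**Proof.** By scaling, take $s=1$. For $a\in X$ define subsets of $\mathbb R^p\times\mathbb R$ by

$$\Gamma_a=\{(c,u):0<u\le t^{\|a-c\|_1-tp}\},$$

$$\Gamma'_a=\{(c,u):0<u\le t^{\|a-c\|_1},\ \|a-c\|_\infty\le1\}.$$

Draw an infinite sequence of independent uniform points from $\bigcup_a\Gamma_a$, which has finite volume. Let $l(a)$ be the index of the first point in $\Gamma_a$. Put $a$ in $X'$ if that point lies in $\Gamma'_a$. This happens with probability

$$\operatorname{vol}\Gamma'_a/\operatorname{vol}\Gamma_a=t^{tp}(1-t)^p\ge t^{2tp},$$

which proves (i). Two points of $X'$ with the same label are within $\ell_\infty$ distance 1 of the same $c$, which proves (ii).

Finally, let $a,b\in X'$ satisfy $\|a-b\|_1\le tp$. The triangle inequality gives $\Gamma'_a\subseteq\Gamma_b$, so $l(b)\le l(a)$. By symmetry $l(a)=l(b)$, which proves (iii). $\square$

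**Theorem 4.2.** *Let $p\ge2$, $0<t\le1/16$ and $n\ge p\log_2\lceil16/t\rceil$. There are 1-Lipschitz functions $f_1,\dots,f_p$ on $\mathbb R^n$ and a compact set $S\subset\mathbb R^n$ such that*

$$\dim_HS\ge p-1-pt\ln(1/t)$$

*and*

$$\|(f(x)-f(\bar x))^+\|_1\ge10^{-4}\,tp\,\|x-\bar x\|\qquad\forall\bar x\in S,\ x\in\mathbb R^n. \tag{7}$$

*In particular, $S\subseteq R_\rho$ for $\Omega=\mathbb R^n$ and $\rho=10^{-4}t\sqrt p$.*

**Proof.** *Step 1: objective vectors.* Fix a large integer $m$ and let $X=\{0,3,\dots,3(8^m-1)\}^p$. Apply Lemma 4.1 independently with $s=8^j$ for the levels $j=0,\dots,m$.

For some outcome, at least $8^{mp}t^{2tp(m+1)}$ points are retained at every level. Their coordinate sums take at most $p8^m$ values. Hence they contain a set $A$ on which $e^Ta$ is constant and

$$|A|\ge p^{-1}\,8^{m(p-1)}\,t^{2tp(m+1)}. \tag{8}$$

Distinct points $a,b\in A$ have different labels at level 0, because $\|a-b\|_\infty\ge3$. Let $j=j(a,b)$ be the highest level at which their labels differ. Then

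$$\|a-b\|_1>tp\,8^j,\qquad\|a-b\|_\infty\le16\cdot8^j. \tag{9}$$

The second inequality follows from Lemma 4.1(ii) at level $j+1$ if $j<m$, and from the diameter of $X$ if $j=m$.

*Step 2: decision vectors.* Say that two points of $A$ lie in the same *$j$-class* if their labels agree at levels $j,\dots,m$. The only $(m+1)$-class is $A$.

A $(j+1)$-class lies in a cube of side $16\cdot8^j$, which can be covered by $\lceil16/t\rceil^p$ cubes of side $t8^j$. By (9), each small cube meets at most one of its $j$-subclasses. So there are at most $2^n$ such subclasses.

A maximal $\frac12$-separated subset of the unit ball of $\mathbb R^n$ has at least $2^n$ points, by comparison of volumes. Within each $(j+1)$-class, assign distinct points of this subset to the $j$-subclasses. Let $w_j(a)$ be the point assigned to the $j$-class of $a$, and put

$$G(a)=\sum_{j=0}^m8^jw_j(a).$$

For $j=j(a,b)$, the terms above level $j$ cancel in $G(a)-G(b)$. The term at level $j$ has norm between $8^j/2$ and $2\cdot8^j$. The lower terms have total norm at most $\frac27\,8^j$. Therefore

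$$\tfrac3{14}\,8^j\le\|G(a)-G(b)\|\le\tfrac{16}7\,8^j. \tag{10}$$

*Step 3: iteration.* Put $r=t8^{-m}/12$. For a sequence $\omega=(a_k)_{k\ge0}$ in $A$, define

$$x(\omega)=\sum_kr^kG(a_k),\qquad y(\omega)=\sum_kr^ka_k.$$

Let $S$ be the compact set of all points $x(\omega)$.

Suppose that $(a_k)$ and $(b_k)$ first differ at position $k$, and put $u=r^k8^{j(a_k,b_k)}$. Let $\Delta x$ and $\Delta y$ be the corresponding differences. The Euclidean diameter of $G(A)$ and the $\ell_\infty$ diameter of $A$ are at most $3\cdot8^m$. So the positions after $k$ contribute at most $6\cdot8^mr^{k+1}\le tu/2$ to $\|\Delta x\|$ and to $\|\Delta y\|_\infty$. They contribute at most $tpu/2$ to $\|\Delta y\|_1$. By (9) and (10),

$$\frac u6\le\|\Delta x\|\le\frac{5u}2,\qquad\|\Delta y\|_\infty\le17u,\qquad\|\Delta y\|_1\ge\frac{tpu}2. \tag{11}$$

In particular, $\omega\mapsto x(\omega)$ is injective, and $S$ is the disjoint union of the sets $G(a)+rS$, $a\in A$. Thus $\dim_HS=\ln|A|/\ln(1/r)$. The lower bound on this ratio given by (8) tends, as $m\to\infty$, to

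$$p-1-\frac2{\ln8}\,pt\ln(1/t).$$

Since $2<\ln8$, a sufficiently large $m$ gives the stated dimension.

Define $F:S\to\mathbb R^p$ by $F(x(\omega))=y(\omega)/102$. By (11), each $F_i$ is 1-Lipschitz. The sum $e^TF$ is constant on $S$, so $\|(\Delta y)^+\|_1=\|\Delta y\|_1/2$. With $\beta=tp/1020$, (11) gives

$$\|(F(b)-F(\bar x))^+\|_1\ge\beta\|b-\bar x\|\qquad\forall b,\bar x\in S. \tag{12}$$

*Step 4: extension.* Extend $F_i$ to the 1-Lipschitz function $\tilde F_i(x)=\min_{b\in S}(F_i(b)+\|x-b\|)$, and put

$$f_i(x)=\tfrac13\bigl(\tilde F_i(x)+2\operatorname{dist}(x,S)\bigr).$$

Each $f_i$ is 1-Lipschitz. Let $\bar x\in S$ and $x\in\mathbb R^n$. Choose a nearest point $b\in S$ to $x$ and put $d=\|x-b\|$. Then

$$3(f(x)-f(\bar x))\ge F(b)-F(\bar x)+de.$$

The right side has coordinate sum $pd$ and is at least $F(b)-F(\bar x)$. Using (12) and $\beta\le p$, we obtain

$$3\|(f(x)-f(\bar x))^+\|_1\ge\max\{pd,\ \beta\|b-\bar x\|\}\ge\frac\beta2\|x-\bar x\|.$$

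This proves (7), because $\beta/6=tp/6120$. The last assertion follows from $\|v\|\ge\|v\|_1/\sqrt p$ and Lemma 2.1. $\square$

Let $D(p,\rho)$ be the supremum of $\dim_HR_\rho$ over all problems (1) with $p$ objectives, each 1-Lipschitz, and any number of variables.

**Corollary 4.3.** *If $1/\sqrt p\le\rho\le10^{-6}\sqrt p$, then*

$$\frac1{12}\,\rho\sqrt p\ \le\ p-D(p,\rho)\ \le\ 10^4\rho\sqrt p\,\ln\frac{\sqrt p}{\rho}.$$

**Proof.** By (3) and Theorem 3.4, $p-D(p,\rho)\ge\max\{1,\rho\sqrt p/4-2\}\ge\rho\sqrt p/12$. For the other inequality, take $t=10^4\rho/\sqrt p$ in Theorem 4.2 and use $10^4\rho\sqrt p\,\ln10^4\ge1$. $\square$

**Remark 4.1.** The numerical constants have not been optimized. We do not know whether the logarithm in Corollary 4.3 can be removed. Section 6 shows that it is needed for any construction with the stronger property (7).

## 5. Comparison with convex problems

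Robust sets of the size found in Theorem 4.2 cannot occur in convex problems with many objectives. To show this we use a theorem on singular points (see Alberti, Ambrosio, & Cannarsa, 1992): if $h:\mathbb R^n\to\mathbb R$ is convex and $0\le s<n$ is an integer, then $\{x:\dim\partial h(x)\ge n-s\}$ has Hausdorff dimension at most $s$.

**Proposition 5.1.** *Let $\Omega$ be closed and convex, and let each $f_i:\mathbb R^n\to\mathbb R$ be convex and 1-Lipschitz. Then*

$$\dim_HR_\rho\le\left\lfloor\frac p{2\rho^2}\right\rfloor.$$

**Proof.** Denote the right side by $s$. We may assume $s<n$. Put $h=\sum_if_i+\operatorname{dist}(\cdot,\Omega)$. Fix $\bar x\in R_\rho$, and let $V$ be the orthogonal complement of $\partial h(\bar x)-\partial h(\bar x)$.

The directional derivative $h'(\bar x;\cdot)$ is linear on $V$. The directional derivatives of its summands are sublinear, so each is linear on $V$ too. That of the distance function is also nonnegative, and hence vanishes on $V$.

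Thus, for $d\in V$, there are feasible points $\bar x+\lambda d+o(\lambda)$ as $\lambda\downarrow0$. By (2), the linear map $Bd=f'(\bar x;d)$ satisfies $\|(Bd)^+\|\ge\rho\|d\|$ on $V$. Applying this to $d$ and $-d$ gives $\|Bd\|^2\ge2\rho^2\|d\|^2$.

Each of the $p$ rows of $B$ has norm at most 1. Summing over an orthonormal basis of $V$ yields $2\rho^2\dim V\le p$. Therefore $\dim\partial h(\bar x)\ge n-s$ for every $\bar x\in R_\rho$, and the cited theorem applies. $\square$

The next example shows that this bound can be attained.

**Example 5.1.** Let $\Omega=\mathbb R^n$, and take $m$ copies of each objective $\pm x_1,\dots,\pm x_n$. Then $p=2mn$ and $\|(f(x)-f(\bar x))^+\|=\sqrt m\,\|x-\bar x\|$. For $\rho=\sqrt m$, the set $R_\rho=\mathbb R^n$ has dimension $p/(2\rho^2)$.

**Corollary 5.2.** *For each $\varepsilon>0$ there is $\tau>0$ with the following property. For every $p\ge2$, with 1-Lipschitz objectives and $\rho=\tau\sqrt p$, some unconstrained problem has $\dim_HR_\rho\ge(1-\varepsilon)p-1$, while every convex problem as in Proposition 5.1 has $\dim_HR_\rho\le1/(2\tau^2)$.*

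**Proof.** Choose $t\le1/16$ with $t\ln(1/t)\le\varepsilon$, and put $\tau=10^{-4}t$. Apply Theorem 4.2 and Proposition 5.1. $\square$

## 6. Modification of the matrix norm

Now measure a perturbation by $\sum_i\|C^i\|$, where $C^i$ is the $i$th row of $C$. This describes a total error budget shared by the objectives. Let $R^\Sigma_\rho$ and $D^\Sigma(p,\rho)$ be the counterparts of $R_\rho$ and $D(p,\rho)$ for this norm. The proof of Lemma 2.1, with $\|\cdot\|_1$ on $\mathbb R^p$, shows that $\bar x\in R^\Sigma_\rho$ if and only if

$$\|(f(x)-f(\bar x))^+\|_1\ge\rho\|x-\bar x\|\qquad\forall x\in\Omega. \tag{13}$$

For this norm the construction of Section 4 has the optimal order.

**Theorem 6.1.** *If $6\le\rho\le10^{-6}p$, then*

$$\frac1{20}\,\rho\ln\frac p\rho\ \le\ p-D^\Sigma(p,\rho)\ \le\ 10^4\rho\ln\frac p\rho.$$

**Proof.** The second inequality follows from Theorem 4.2 with $t=10^4\rho/p$.

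For the first, let $T$ be a nonempty finite subset of a dilate of $f(R^\Sigma_\rho)$. Applying (13) at both points of a pair gives

$$\|y\|_1\ge2\rho\|y\|_\infty\qquad\forall y\in T-T. \tag{14}$$

Put $s=\ln(p/\rho)$ and $\kappa=\kappa_1(T)$. Since $f$ is bi-Lipschitz on $R^\Sigma_\rho$, by Lemma 2.2 it suffices to prove $\kappa\ge\rho s/20$. Suppose that $\kappa<\rho s/20$.

Let $\pi(x)$ be a measurably chosen nearest point of $T$ in $\|\cdot\|_1$. Put $r(x)=x-\pi(x)$ and $g(x)=\|r(x)\|_1$. Draw $X$ with density proportional to $\exp(-g)$, draw $i\in\{1,\dots,p\}$ uniformly and independently, and put $X'=X+se_i$.

The function $g$ is 1-Lipschitz in $\|\cdot\|_1$. So, given $i$, the density of $X'$ is at most $\exp(s)=p/\rho$ times that of $X$. Markov's inequality gives

$$\mathbb P\bigl(g(X)>3\kappa\bigr)\le\frac13,\qquad \mathbb P\Bigl(|r_i(X)|>\frac s3\Bigr)\le\frac{3\kappa}{sp},\qquad \mathbb P\Bigl(|r_i(X')|>\frac s3\Bigr)\le\frac{3\kappa}{s\rho}.$$

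These probabilities sum to less than $\frac13+\frac3{20}+\frac3{20}<1$, so some outcome avoids all three events. For that outcome, $y=\pi(X')-\pi(X)$ satisfies $y_i\ge s/3$ and

$$\|y\|_1\le s+g(X)+g(X')\le2s+6\kappa.$$

By (14), $\frac23\rho s\le2s+6\kappa<2s+\frac3{10}\rho s$. Hence $\rho<60/11$, which contradicts $\rho\ge6$. $\square$
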